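# Pricing a Moving Target with Optimal Revenue Guarantees via Online Margin Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly posts a price to a buyer whose value drifts, and observes only whether each offer is accepted. Prior work has determined the unavoidable revenue loss, up to logarithmic factors, when the rate of drift is known, constant, or non-increasing. This paper settles the case of unknown and arbitrary rates. We treat a refused offer as a safety violation and, borrowing a mechanism from safe Bayesian optimization, let an accumulated error signal set the seller's safety margin. Over $T$ rounds, one parameter-free algorithm has regret $O(\sqrt{(1+V)T})$ against adaptive adversaries with total variation $V$, and regret $O(Q^{1/3}T^{2/3}+\sqrt T)$ against random walks with quadratic variation $Q$. Both bounds are optimal up to constants. The method extends to values that are linear in $d$ adversarial features. There, the minimax regret is shown to be $\min\{d^{1/4}\sqrt{VT},V^{1/3}T^{2/3}\}$ up to one logarithmic factor, and it is attained without knowledge of $V$.

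## I. Introduction

### A. Context and Scope

Posting a price [1] and choosing a transmission rate on a congested link [2] both require staying just below a hidden threshold. Undershooting costs the distance to the threshold, while overshooting forfeits the whole round. The only feedback is on which side the attempt fell.

If the threshold is fixed, the total loss over $T$ rounds is $\Theta(\log\log T)$ [1]. If it moves, the seller faces two difficulties. It must keep a margin against downward moves. It must also risk high prices from time to time, since upward moves are otherwise invisible. The right margin and the right frequency of such attempts both depend on the speed of the buyer's value.

Paes Leme, Sivan, Teng and Worah [3] studied values that change by at most $\epsilon_t$ in round $t$. Write $\bar\epsilon$ for the mean of these rates and $\tilde\epsilon$ for their root mean square. For known rates, they obtain an average revenue loss of $\tilde O(\bar\epsilon^{1/2})$ for adversarial values and $\tilde O(\tilde\epsilon^{2/3})$ for stochastic values [3, Theorems B.2 and B.3]. Their revenue guarantees for unknown rates require the rates to be constant or non-increasing. This excludes, for instance, a calm market interrupted by shocks. To our knowledge, it has remained open whether the same losses are attainable for unknown, arbitrary rates. We show that they are, without logarithmic factors.

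### B. Related Work

Our starting point is Safe-BOCP, by Zhang, Park and Simeone [4], which builds on online conformal prediction [5], [6]. Safe-BOCP dispenses with a known regularity bound by making the optimizer's pessimism an increasing function of accumulated safety errors. At maximal pessimism, only a known safe action is taken. The safety guarantee follows by unrolling the recursion, whatever the quality of the surrogate model.

We apply this principle with the drift rate as the unknown regularity and the price zero as the safe action. The new obstacle is that excessive caution is now costly, yet produces no violations. The error signal must therefore also measure a loss that the seller does not see.

Contextual pricing with a fixed parameter has been addressed with ellipsoids [7] and multi-scale potentials [8], and medians of reweighted densities handle corrupted feedback in contextual search [9]. Drifting parameters are treated in [10] under a known noise distribution, which we do not assume. General reductions for non-stationary bandits [11] measure drift in the reward function. They do not give the bounds sought here, because an arbitrarily small move of the value changes the revenue of some price by a constant.

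Our proofs also draw on self-confident tuning [12], weighted majority [13], projected updates for shifting predictors [14], and Gaussian perturbations of large-margin comparators [15].

### C. Main Contributions

We introduce Cal-Price, a pricing scheme with a self-calibrating margin. Table I compares it with prior art.

**Table I. Average revenue loss against a moving value**

| | Reference [3] | Cal-Price |
|---|---|---|
| Drift rates | known, constant, or non-increasing | unknown and arbitrary |
| Adversarial value | $\tilde O(\bar\epsilon^{1/2})$ | $O(\bar\epsilon^{1/2}+T^{-1/2})$ |
| Stochastic value | $\tilde O(\tilde\epsilon^{2/3})$ | $O(\tilde\epsilon^{2/3}+T^{-1/2})$ |
| Features | no | yes |

- We prove that the final margin of Cal-Price bounds its expected regret, with no assumption on the values or on the seller's estimates.
- For scalar values, one algorithm attains both rates in Table I, using constant time and memory per round.
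- For linear values, we identify $d^{1/4}$ as the dependence on the dimension in the $\sqrt{VT}$ regime.
- We give matching lower bounds, and show that the term $T^{-1/2}$ is unavoidable when the drift is unknown.

Sec. II states the model, and Sec. III presents Cal-Price. Its scalar and contextual versions are analyzed in Secs. IV and V. Sec. VI contains the lower bounds, and Sec. VII concludes.

## II. Problem Formulation

### A. Pricing Protocol and Regret

In each round $t=1,\dots,T$, with $T\ge2$, the environment selects a context $\mathbf x_t$ and a value $v_t\in[0,1]$. It may use the entire past to do so. The seller sees $\mathbf x_t$, posts a price $p_t\ge0$, and observes $\mathbb 1(p_t\le v_t)$. The *regret* is

$$R_T=\sum_{t=1}^T\big(v_t-p_t\mathbb 1(p_t\le v_t)\big).$$

In the *linear model*, $v_t=\langle\theta_t,\mathbf x_t\rangle$. Here $\|\mathbf x_t\|\le1$, and the hidden parameter $\theta_t$ lies in a known closed convex subset $\Theta$ of the Euclidean unit ball of $\mathbb R^d$. The *scalar model* is the case $d=1$, $\mathbf x_t=1$, $\Theta=[0,1]$.

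We write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything that precedes the seller's randomization in round $t$, including $v_t$. The complete history at the end of round $t$ is denoted by $\mathcal G_t$, and $z^+=\max\{z,0\}$. Asymptotic notation hides absolute constants only.

### B. Measures of Drift

None of the following quantities is known to the seller.

*1) Adversarial drift.* The total variation is $V_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$. In the scalar model we also use the truncated variation [16], which ignores small oscillations:

$$V_T(\delta)=\min\Big\{\sum_{t<T}|u_{t+1}-u_t|:\ u_t\in[0,1],\ |u_t-v_t|\le\delta\text{ for all }t\Big\}.$$

*2) Stochastic drift.* The environment is *$Q$-diffusive* if there are $\mathcal G_t$-measurable $q_t\ge0$, with $\mathbb E\sum_{t<T}q_t\le Q$, such that

$$\mathbb E\big[\|\theta_{t+1}-u\|^2\mid\mathcal G_t\big]\le\|\theta_t-u\|^2+q_t\tag{1}$$

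for every $\mathcal G_t$-measurable $u\in\Theta$. This holds whenever $\theta_{t+1}$ is the projection onto $\Theta$ of $\theta_t+\xi_t$ with $\mathbb E[\xi_t\mid\mathcal G_t]=0$, by taking $q_t=\mathbb E[\|\xi_t\|^2\mid\mathcal G_t]$.

Steps of size at most $\epsilon_t$ give $V_T\le T\bar\epsilon$ in the first case and $Q=T\tilde\epsilon^2$ in the second.

## III. Pricing via Online Margin Calibration

### A. Adaptive Margin via Purchase Feedback

Cal-Price is built around a *tracker*, which plays the part of a surrogate model. The tracker supplies an estimate $m_t\in[0,1]$ of the value. It also chooses the prices of exploratory offers, called *probes*, and it may request a probe by setting a flag $c_t=1$.

The seller's margin $\beta_t$ is driven by an observable error signal $\mathrm{err}_t\in[0,1]$ through the recursion

$$\beta_1^2=\frac1T,\qquad\beta_{t+1}^2=\beta_t^2+\frac{\mathrm{err}_t}{T}.\tag{2}$$

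In particular,

$$\beta_t\le\beta_{t+1}\le\sqrt2\,\beta_t.\tag{3}$$

Overestimates of the value reveal themselves through refusals. To measure underestimates, the seller occasionally runs an *audit* at a uniformly random price.

> **Algorithm 1: Cal-Price**
>
> For $t=1,\dots,T$:
> 1. If $\beta_t\ge1$, post the safe price $0$ and set $\mathrm{err}_t=0$.
> 2. If $\beta_t<1$ and $c_t=1$, post a probe and set $\mathrm{err}_t=\beta_t$.
> 3. If $\beta_t<1$ and $c_t=0$, take one of three actions.
>    - *Probe*, with probability $\beta_t/4$. Set $\mathrm{err}_t=0$.
>    - *Audit*, with probability $\beta_t/4$. Draw $p_t$ uniformly from $[0,1]$ and set $\mathrm{err}_t=\mathbb 1(m_t+\beta_t<p_t\le v_t)$.
>    - *Cautious offer*, otherwise. Post $p_t=(m_t-\beta_t)^+$ and set $\mathrm{err}_t=\beta_t\mathbb 1(p_t>v_t)$.
> 4. Update the tracker, and update the margin by (2).

Consider a round handled by step 3. Let $r_t$ be the conditional probability that the cautious offer is made and refused, and let $\ell_t=(v_t-m_t-\beta_t)^+$. An audit reports an error with probability exactly $\ell_t$, so

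$$\mathbb E_t[\mathrm{err}_t]=\beta_t(r_t+\ell_t/4).\tag{4}$$

### B. Assumption-Free Guarantee

For $\delta\ge0$, define $\mathcal E(\delta)=\mathbb E\sum_t\mathbb 1(\beta_t\ge\delta)\,\mathrm{err}_t$.

**Theorem 1 (Regret Guarantee of Cal-Price).** *For every tracker, every environment with values in $[0,1]$, and every $\delta\ge0$,*

$$\mathbb E R_T\le13\,T\,\mathbb E\beta_{T+1}\le13\Big(\delta T+\sqrt{T(1+\mathcal E(\delta))}\Big).\tag{5}$$

*Proof.* Every round loses at most $1$, and an accepted cautious offer loses at most $2\beta_t+\ell_t$. By (4), the conditional expected loss in step 3 is therefore at most

$$\frac{\beta_t}{2}+r_t+2\beta_t+\ell_t\le\frac52\beta_t+\frac{4\,\mathbb E_t[\mathrm{err}_t]}{\beta_t}.$$

In steps 1 and 2, the right-hand side is at least $1$, so it bounds the loss in every round. By (2) and (3),

$$\frac{\mathrm{err}_t}{\beta_t}=T\,\frac{\beta_{t+1}^2-\beta_t^2}{\beta_t}\le(1+\sqrt2)\,T(\beta_{t+1}-\beta_t).$$

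Summing over $t$ gives the first inequality, since $5/2+4(1+\sqrt2)<13$.

The rounds with $\beta_t<\delta$ form an initial segment, after which $T\beta^2$ is at most $\delta^2T+1$. Hence $T\,\mathbb E\beta_{T+1}^2\le\delta^2T+1+\mathcal E(\delta)$. Jensen's inequality gives the second inequality. ∎

The drift model thus enters only through $\mathcal E(\delta)$, which the next two sections bound.

## IV. Scalar Cal-Price

### A. S-Cal-Price

The scalar tracker starts from $m_1=0$ and $c_1=0$, and it probes at the price $m_t+\beta_t$. Let $s_t=1$ if a probe is accepted, $s_t=-1$ if a cautious offer is refused, and $s_t=0$ otherwise. The update is

$$m_{t+1}=m_t+s_t\beta_t/2,\qquad c_{t+1}=\mathbb 1(s_t=1).$$

An accepted probe therefore starts a climb, which continues until a probe is refused. Each step moves towards $v_t$ without crossing it, so $m_t$ stays in $[0,1]$. We refer to Algorithm 1 with this tracker as S-Cal-Price.

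### B. Regret Guarantees

**Theorem 2 (Regret Guarantee of S-Cal-Price).** *In the scalar model, for every environment and every $\delta\ge0$,*

$$\mathbb E R_T\le26\,\delta T+45\sqrt{T\big(1+\mathbb E V_T(\delta)\big)}.$$

*Proof.* In rounds with $\beta_t<1$, define

$$e_t=\begin{cases}\beta_t&\text{if }c_t=1\text{ or }s_t=-1,\\ \ell_t&\text{if }c_t=0\text{ and }s_t=1,\\ 0&\text{otherwise.}\end{cases}$$

A probe is accepted whenever $\ell_t>0$. Hence (4) and step 2 give $\mathbb E_t[e_t]=\mathbb E_t[\mathrm{err}_t]$.

Fix a realization of the whole interaction, and let $(u_t)$ attain $V_T(\delta)$. Introduce the potential

$$\Psi_t(u)=8|u-m_t|+(1-c_t)(u-m_t)^++\tfrac52c_t\beta_t.$$

Consider a round with $2\delta\le\beta_t<1$, so that $|u_t-v_t|\le\beta_t/2$. Write $g=u_t-m_t$ and $D=\Psi_t(u_t)-\Psi_{t+1}(u_t)$. Using (3), we verify that $D\ge e_t$ in all five possible cases.

- If $c_t=0$ and $s_t=0$, then $D=0=e_t$.
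- If $c_t=0$ and $s_t=-1$, then $g<-\beta_t/2$, and $D=4\beta_t$.
- If $c_t=0$ and $s_t=1$, then $g\ge\ell_t+\beta_t/2$, and $D=4\beta_t+g-\frac52\beta_{t+1}\ge\ell_t$.
- If $c_t=1$ and $s_t=1$, then $g\ge\beta_t/2$, and $D=\frac{13}2\beta_t-\frac52\beta_{t+1}\ge\beta_t$.
- If $c_t=1$ and $s_t=0$, then $g<3\beta_t/2$, and $D=\frac52\beta_t-g^+\ge\beta_t$.

The rounds under consideration are consecutive. The potential is nonnegative, is $9$-Lipschitz in $u$, and is at most $10.5$ in the first of these rounds. The sum of $e_t$ over them is thus at most $10.5+9V_T(\delta)$.

Rounds with $\beta_t\ge1$ produce no error, so $\mathcal E(2\delta)\le10.5+9\,\mathbb EV_T(\delta)$. Applying (5) at level $2\delta$, with $13\sqrt{11.5}<45$, completes the proof. ∎

Since the algorithm does not use $\delta$, we may choose it separately for each environment.

**Corollary 1.** *S-Cal-Price satisfies all of the following.*

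*(a) If $\mathbb EV_T\le V$, then $\mathbb ER_T\le45\sqrt{(1+V)T}$.*

*(b) If the environment is $Q$-diffusive with $Q>0$, then $\mathbb ER_T\le71\,Q^{1/3}T^{2/3}+45\sqrt T$.*

*(c) Let $\nu\ge1$ and $A>0$. If $\mathbb E\max\sum_i|v_{t_{i+1}}-v_{t_i}|^\nu\le A$, where the maximum is over increasing sequences of rounds, then*

$$\mathbb ER_T\le71\,A^{1/(\nu+1)}T^{\nu/(\nu+1)}+45\sqrt T.$$

*Proof.* For (a), take $\delta=0$. For the other parts, let $u_1=v_1$. Set $u_{t+1}=v_{t+1}$ if $|v_{t+1}-u_t|>\delta$, and $u_{t+1}=u_t$ otherwise. This path stays within $\delta$ of the values, and each of its jumps exceeds $\delta$.

For (b), note that

$$(u_{t+1}-u_t)^2+(v_{t+1}-u_{t+1})^2=(v_{t+1}-u_t)^2.$$

Applying (1) with $u=u_t$ and telescoping gives $\mathbb E\sum_t(u_{t+1}-u_t)^2\le Q$. Hence $\mathbb EV_T(\delta)\le Q/\delta$, and we take $\delta=(Q/T)^{1/3}$.

For (c), the jumps of $u$ are increments of $v$ along an increasing sequence of rounds. Hence $\mathbb EV_T(\delta)\le A/\delta^{\nu-1}$, and we take $\delta=(A/T)^{1/(\nu+1)}$. ∎

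## V. Contextual Cal-Price

With contexts, an accepted probe cannot be followed by a climb, because the same context may never return. We instead track the value at several accuracies at once.

### A. C-Cal-Price

A *$\gamma$-learner* outputs a prediction $h_t^\gamma\in\mathbb R$ for each context. Its state changes only when it receives a *correction*, namely a sign $s$ such that

$$s(v_t-h_t^\gamma)\ge\gamma.\tag{6}$$

Let $N_\gamma$ denote the total number of its corrections.

C-Cal-Price keeps one learner for each scale in $\Gamma=\{2^{-j}:j\ge1,\ 2^{-j}>T^{-1/2}/4\}$. There are $J=|\Gamma|=O(\log T)$ scales. It sets $c_t=0$ throughout. In a round with $\beta_t<1$, it uses the scales $\Gamma_t=\{\gamma\in\Gamma:\gamma>\beta_t/4\}$ as follows.

- **Estimate.** The estimate $m_t$ is $\max_{\gamma\in\Gamma_t}(h_t^\gamma-\gamma)$, clipped to $[0,1]$.
- **Refusal.** If the cautious offer is refused, one maximizing learner is corrected with $s=-1$.
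- **Probe.** A scale $\gamma$ is drawn from a distribution $\pi_t$ on $\Gamma_t$, and the price $m_t+2\gamma$ is posted. If it is accepted, learner $\gamma$ is corrected with $s=1$.

Both corrections satisfy (6). A refusal implies $m_t>0$, and so $v_t<m_t\le h_t^\gamma-\gamma$ for the maximizer. An accepted probe implies $m_t<1$, and so $v_t\ge m_t+2\gamma\ge h_t^\gamma+\gamma$.

We take $\pi_t$ to be the equal mixture of the uniform distribution and the distribution proportional to $\gamma^{-1/2}$. For any $b>0$, a geometric series gives $\sum_{\gamma\in\Gamma,\,\gamma>b/4}\gamma^{-1/2}\le7/\sqrt b$. Therefore

$$1/\pi_t(\gamma)\le\min\big\{2J,\ 14\sqrt{\gamma/\beta_t}\big\}.\tag{7}$$

**Lemma 1 (From Corrections to Regret).** *Let $A\ge1$.*

*(a) If $\mathbb EN_\gamma\le A/\gamma$ for all $\gamma\in\Gamma$, then $\mathbb ER_T=O(\sqrt{AT}\log T)$.*

*(b) If $\mathbb EN_\gamma\le A/\gamma^2$ for all $\gamma\in\Gamma$, then $\mathbb ER_T=O(A^{1/3}T^{2/3})$.*

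*Proof.* We bound the two terms of (4). A refusal corrects a learner whose scale satisfies $\beta_t<4\gamma$.

If $\ell_t>0$, let $\gamma$ be the power of two with $2\gamma\le v_t-m_t<4\gamma$. Then $\gamma\in\Gamma_t$ and $\ell_t\le4\gamma$. A probe corrects this learner with probability $\beta_t\pi_t(\gamma)/4$. Combining the two observations gives

$$\mathbb E_t[\mathrm{err}_t]\le\sum_{\gamma\in\Gamma_t}\frac{4\gamma}{\pi_t(\gamma)}\,{\Pr}_t(\text{learner }\gamma\text{ is corrected in round }t).$$

In case (a), the first bound in (7) yields $\mathcal E(0)\le8J^2A$, and we apply (5). In case (b), the second bound yields

$$\mathcal E(\delta)\le\frac{56A}{\sqrt\delta}\sum_{\gamma\in\Gamma,\,\gamma>\delta/4}\gamma^{-1/2}\le\frac{392A}{\delta},$$

and we apply (5) with $\delta=(A/T)^{1/3}$. ∎

### B. The Diffusing-Median Learner

Restarting a static learner after every displacement of order $\gamma$ discards what it knows about all $d$ directions. The following learner forgets gradually, and pays only $O(\sqrt d)$ corrections per such displacement. Set

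$$\sigma=\gamma/5,\qquad\kappa=\max\{\sigma,d^{-1/2}\},\qquad a=\kappa^2/25,\qquad\rho=\sigma\kappa/25.$$

> **Algorithm 2: Diffusing-median $\gamma$-learner**
>
> Maintain a distribution $\mu$ on $\mathbb R^d$, initially $\mathcal N(0,\sigma^2I)$. Predict a median $h$ of $\langle\mathbf w,\mathbf x_t\rangle$ under $\mathbf w\sim\mu$. On a correction with sign $s$:
> 1. Halve the density on $\{\mathbf w:s(\langle\mathbf w,\mathbf x_t\rangle-h)\le0\}$, and renormalize.
> 2. Replace $\mu$ by the law of $(1-\rho)\mathbf w+\sqrt a\,\sigma\mathbf g$, where $\mathbf w\sim\mu$ and $\mathbf g\sim\mathcal N(0,I)$ are independent.

**Lemma 2 (Number of Corrections).** *In the linear model, every realization satisfies*

$$N_\gamma\le3125\,(1+V_T)\min\big\{\sqrt d/\gamma,\ 1/\gamma^2\big\}.$$

*Proof.* Fix a realization with $N=N_\gamma\ge1$. Let $(\theta^i,\mathbf x^i,h^i,s^i)$ be the parameter, context, prediction and sign at the $i$-th correction. These are constants in what follows, so the argument covers adaptive environments.

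*Total weight.* Let $P$ be the law of the Markov chain $\mathbf w_1,\dots,\mathbf w_N$ that starts from $\mathcal N(0,\sigma^2I)$ and moves as in step 2. Define

$$Z=\sum_{i=1}^N\mathbb 1\big(s^i(\langle\mathbf w_i,\mathbf x^i\rangle-h^i)\le0\big).$$

The quantity $\mathbb E_P2^{-Z}$ is the product of the $N$ normalizing constants in step 1. Each is at most $3/4$, because $h^i$ is a median. By Jensen's inequality, any law $P'$ satisfies $\ln\mathbb E_P2^{-Z}\ge-(\ln2)\,\mathbb E_{P'}Z-\mathrm{KL}(P'\|P)$. Hence

$$N\ln\tfrac43\le(\ln2)\,\mathbb E_{P'}Z+\mathrm{KL}(P'\|P).\tag{8}$$

*A slow comparator.* Let $\mathbf z_1=0$. Call the index $i$ *late* if $\|\theta^i-\mathbf z_i\|>\gamma/2$. If $i$ is late, obtain $\mathbf z_{i+1}$ by moving a distance $\rho\le\gamma/2$ from $\mathbf z_i$ straight towards $\theta^i$. Otherwise set $\mathbf z_{i+1}=\mathbf z_i$. All these points lie in the unit ball.

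The distance from the comparator to the parameter is initially at most $1$. Drift increases it by at most $V_T$ in total, and each late index decreases it by $\rho$. The number $K$ of late indices is therefore at most $(1+V_T)/\rho$.

*Choice of $P'$.* Let $P'$ be the law of $\mathbf w_i=\mathbf z_i+\mathbf n_i$, where

$$\mathbf n_1\sim\mathcal N(0,\sigma^2I),\qquad\mathbf n_{i+1}=(1-a)\mathbf n_i+\sqrt a\,\sigma\mathbf g_i,$$

and the $\mathbf g_i$ are independent standard Gaussian vectors. Since $(1-a)^2+a\le1$, each $\mathbf n_i$ is a centered Gaussian with covariance at most $\sigma^2I$.

If $i$ is not late, (6) gives

$$s^i(\langle\mathbf w_i,\mathbf x^i\rangle-h^i)\ge\gamma/2+s^i\langle\mathbf n_i,\mathbf x^i\rangle.$$

The right-hand side is nonpositive with probability at most $e^{-25/8}<0.05$. Thus $\mathbb E_{P'}Z\le K+0.05N$.

*Divergence.* The two chains have the same initial law and the same transition covariance $a\sigma^2I$. Their conditional means at step $i$ differ by

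$$(\mathbf z_{i+1}-\mathbf z_i)+\rho\mathbf z_i-(a-\rho)\mathbf n_i.$$

By the chain rule, each transition contributes to $\mathrm{KL}(P'\|P)$ at most

$$\frac{4\rho^2+(a-\rho)^2d\sigma^2}{2a\sigma^2}=\frac2{25}+\frac{(a-\rho)^2d}{2a}\le\frac1{10}.$$

For the last inequality, either $\kappa=\sigma$ and $a=\rho$, or else $\rho\le a=1/(25d)$.

Substituting into (8) gives $(\ln\frac43-0.05\ln2-0.1)N\le K\ln2$. It follows that $N\le5K\le125(1+V_T)/(\sigma\kappa)$, which implies the claim. ∎

### C. Regret Guarantees

Algorithm 2 involves high-dimensional integration, and we do not claim that it runs in polynomial time. Parts (b) and (c) below use efficient learners, which are specified in the proof.

**Theorem 3 (Regret Guarantees of C-Cal-Price).** *Consider the linear model with $\mathbb EV_T\le V$. None of the following learners uses $V$ or $Q$.*

*(a) With diffusing-median learners,*

$$\mathbb ER_T=O\Big(\min\big\{d^{1/4}\sqrt{(1+V)T}\,\log T,\ (1+V)^{1/3}T^{2/3}\big\}\Big).$$

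*(b) With ellipsoid learners, using $O(d^2\log T)$ arithmetic operations per round,*

$$\mathbb ER_T=O\big(d\sqrt{(1+V)T}\,\log^{3/2}T\big).$$

*(c) With perceptron learners, in any $Q$-diffusive environment and any dimension,*

$$\mathbb ER_T=O\big((1+Q)^{1/3}T^{2/3}\big).$$

*Proof.* Part (a) follows from Lemmas 1 and 2.

For (b), we use a standard fact [17]. Any half of an ellipsoid in $\mathbb R^d$ is contained in an ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times that of the original. The new ellipsoid can be computed in $O(d^2)$ operations.

The learner starts from the ball of radius $2$ and predicts with the center $\mathbf w$ of its ellipsoid. On a correction, it encloses the half on which $s\langle\cdot-\mathbf w,\mathbf x_t\rangle\ge0$. It restarts after $n_\gamma=\lfloor2d(d+1)\ln(4/\gamma)\rfloor+1$ corrections.

Suppose that, during a completed run, the parameter stays within $\gamma/2$ of its position $\theta^\circ$ at the first correction. By (6), the ball of radius $\gamma/2$ around $\theta^\circ$ then survives every cut. This requires $(\gamma/4)^d\le e^{-n_\gamma/(2d+2)}$, which is false. Each completed run therefore consumes variation at least $\gamma/2$, and $N_\gamma\le n_\gamma(1+2V_T/\gamma)$. Lemma 1(a) applies with $A=O(d^2(1+V)\log T)$.

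For (c), the learner predicts with a vector $\mathbf w\in\Theta$. On a correction, it replaces $\mathbf w$ by the projection of $\mathbf w+\gamma s\mathbf x_t$ onto $\Theta$. By (6), this decreases $\|\theta_t-\mathbf w\|^2$ by at least $\gamma^2$. That quantity is initially at most $4$, so (1) gives $\gamma^2\,\mathbb EN_\gamma\le4+Q$. Lemma 1(b) concludes the proof. ∎

The horizon need not be known. Restarting on epochs of doubling length changes the bounds of Theorems 2 and 3 by constant factors, since each bound sums geometrically over the epochs.

## VI. Lower Bounds

### A. Cost of One Unknown Sign

**Lemma 3 (Two-Point Bound).** *Let $k\ge4$ be an integer and let $b\in[1/2,1-1/k]$. Suppose that the value equals $b+\xi/k$ in $k$ prescribed rounds. Here $\xi$ is a uniform sign, independent of the seller's randomization and of all contexts and other values up to the last of these rounds. Then the expected regret in these rounds is at least $1/8$.*

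*Proof.* Condition on the seller's randomization and on those contexts and other values. The seller's behavior does not depend on $\xi$ until it posts a price in $(b-1/k,b+1/k]$ in a prescribed round. If it does so, it loses $b-1/k\ge1/4$ when $\xi=-1$. If it never does, it loses at least $2/k$ in each of the $k$ rounds when $\xi=1$. ∎

### B. Optimality of the Guarantees

**Theorem 4 (Lower Bounds).** *The following hold for every randomized seller. In (a) and (b), the seller may know $V$ and $Q$.*

*(a) Let $d\ge1$, let $\Theta$ be the unit ball, and let $1\le V\le T/9$. Some fixed sequence with $V_T\le V$, which is scalar when $d=1$, forces*

$$\mathbb ER_T\ge\tfrac1{100}\min\big\{d^{1/4}\sqrt{VT},\ V^{1/3}T^{2/3}\big\}.$$

*(b) Let $1\le Q\le T/64$. Some scalar $Q$-diffusive environment forces $\mathbb ER_T\ge Q^{1/3}T^{2/3}/60$.*

*(c) If the seller has expected regret $R_0$ against the constant value $1/2$, then some scalar sequence with $V_T\le1/2$ forces $\mathbb ER_T\ge\frac14\lfloor T/(4R_0+1)\rfloor$.*

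*Proof.* (a) Put $\lambda=T/V\ge9$, and set

$$n=\max\big\{1,\min\{d-1,\lfloor(\lambda/9)^{2/3}\rfloor\}\big\},\qquad k=\big\lceil2\sqrt\lambda\,n^{-1/4}\big\rceil.$$

Since $n^{3/2}\le\lambda/9$, we have $6\sqrt n\le k\le3\sqrt\lambda\,n^{-1/4}$ and $nk\le\lambda\le T$.

Form $B=\lfloor T/(nk)\rfloor$ blocks of $nk$ rounds, and draw fresh uniform signs $\xi_1,\dots,\xi_n$ for each block. For $d\ge2$, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n$. Within a block, use the parameter

$$\theta=\frac{\mathbf e_0}{\sqrt2}+\frac{\sqrt2}{k}\sum_{i=1}^n\xi_i\mathbf e_i,$$

and present each context $(\mathbf e_0+\mathbf e_i)/\sqrt2$, $i=1,\dots,n$, exactly $k$ times. Then $\|\theta\|\le1$, and the $i$-th context has value $1/2+\xi_i/k$. For $d=1$, use the scalar value $1/2+\xi_1/k$. Leftover rounds repeat the last parameter and context.

The total variation is at most $2\sqrt{2n}\,B/k\le3T/(k^2\sqrt n)\le V$. Applying Lemma 3 to each context in each block gives expected regret at least

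$$\frac{Bn}{8}\ge\frac{T}{16k}\ge\frac{n^{1/4}\sqrt{VT}}{48}.$$

Some choice of signs attains this average. The claim follows from $n\ge\frac12\min\{d,(\lambda/9)^{2/3}\}$.

(b) Let $k=\lceil(T/Q)^{1/3}\rceil\ge4$, and draw an initial value uniformly from $\{0,1/k,\dots,1\}$. At the start of each of the $\lfloor T/k\rfloor$ complete blocks of $k$ rounds, add $\pm1/k$ with equal probabilities and clip to $[0,1]$. This environment is $Q$-diffusive because $T/k^3\le Q$.

The transition preserves the uniform distribution. Before each step, the value therefore lies in $[1/2,1-1/k]$ with probability $\lfloor k/2\rfloor/(k+1)\ge1/3$. Applying Lemma 3 conditionally on the past gives expected regret at least $\lfloor T/k\rfloor/24\ge T/(48k)$. Finally, $k\le\frac54(T/Q)^{1/3}$.

(c) Against the constant value $1/2$, the expected number of prices above $1/2$ is at most $2R_0$. Take $\lfloor4R_0\rfloor+1$ disjoint blocks, each of length $\lfloor T/(4R_0+1)\rfloor$. For one of them, the probability that it contains no such price is at least $1/2$.

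Raise the value to $1$ from the start of that block onwards. On the same event, the seller's observations within the block are unchanged, and it loses at least $1/2$ in each round of the block. ∎

By part (c), a seller with regret $O(\sqrt T)$ whenever $V_T\le1$ must have regret $\Omega(\sqrt T)$ even for a constant value. The term $1+V$ in Corollary 1(a) is thus necessary when the drift is unknown.

## VII. Conclusions

A margin calibrated from purchase feedback replaces all prior knowledge of how fast a buyer's value moves. For scalar values, one algorithm is minimax optimal up to constants under both adversarial and stochastic drift, for all $V,Q\ge1$ in the ranges of Theorem 4. For linear values, the stochastic rate is unchanged. The adversarial rate is $\min\{d^{1/4}\sqrt{VT},V^{1/3}T^{2/3}\}$, up to a factor $\log T$ in the first term.

Two questions remain for the linear model: whether that logarithm is necessary, and whether the dependence $d^{1/4}$ can be attained in polynomial time.
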